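\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\hull{\mathop{\rm hull}}
\newcommand\range{\mathop{\rm Range}}
\newcommand\E{\mathop{\bf E}\nolimits}
\newcommand\R{{\bf R}}
\newcommand\bz{{\bf 0}}
\newcommand\ba{{\bf a}}
\newcommand\bb{{\bf b}}
\newcommand\bc{{\bf c}}
\newcommand\bu{{\bf u}}
\newcommand\e{{\bf e}}
\newcommand\g{{\bf g}}
\newcommand\h{{\bf h}}
\newcommand\x{{\bf x}}
\newcommand\y{{\bf y}}
\newcommand\z{{\bf z}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\btau{\boldsymbol{\tau}}
\title{On the approximability of the\\ intermediate simplex problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Exact nonnegative matrix factorization amounts to fitting a simplex between a point set $S$ and a polytope $P$ in $\R^d$, a problem that Vavasis proved NP-hard. We ask how far $P$ must be dilated before such a simplex can be found efficiently. Let $N$ count the points and inequalities of the input, and let $s\in[1,d]$ be the larger of the Minkowski asymmetries of $\hull S$ and $P$. We prove: (1) that the least dilation can be approximated within $O(s\log N)$ in polynomial time; (2) that this ratio is optimal up to a constant factor, from $s=1$ to $s=d^{1-\epsilon}$, unless NP has quasi-polynomial algorithms; and (3) that ratio $d^{1-\epsilon}$ is NP-hard, although ratio $O(d)$ is elementary. The same reduction shows that the known $O(\sqrt{\log N})$ approximation for the width of a point set is optimal under the hypothesis in (2).
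\end{abstract}

\section{Exact NMF and dilation}
\label{sec:intro}

Let $A$ be a nonnegative matrix of rank $k$. An {\em exact nonnegative matrix factorization} (exact NMF) of $A$ is an equation $A=WH$ in which $W$ and $H$ are nonnegative and $W$ has $k$ columns. Scale the nonzero columns of $A$ to have sum 1, let $S$ be the set of these columns, and let $P$ be the nonnegative part of their affine hull. The search for an exact NMF then becomes the following problem in dimension $d=k-1$. Vavasis \cite{Vavasis} proved that the two problems are equivalent and NP-hard.

\vspace{0.1in}
\underline{\bf INTERMEDIATE SIMPLEX:} The input is a set $S$ of $m$ rational points that affinely spans $\R^d$, and a polytope $P\supset S$ described by $n$ rational inequalities. Decide whether some $d$-simplex $T$ satisfies $S\subset T\subset P$.

\vspace{0.1in}
The same paper suggests a heuristic that keeps $S$ inside $T$ and tries to reduce the amount by which $T$ sticks out of $P$. NP-hardness does not say how small an efficient method can make that amount. To pose the question in an affinely invariant way, define the {\em dilation} of $T$ to be the least $\lambda$ such that $T\subset\lambda P+\z$ for some $\z$. For a given $T$ it can be computed by linear programming.

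\vspace{0.1in}
\underline{\bf SIMPLEX DILATION:} The input is $S$ as above and a full-dimensional polytope $P$, which need not contain $S$. Find a $d$-simplex $T\supset S$ whose dilation is as small as possible. The optimal value is denoted $\lambda(S,P)$.

\vspace{0.1in}
A yes-instance of INTERMEDIATE SIMPLEX has $\lambda(S,P)\le1$. In matrix terms, a simplex of dilation $\lambda$ gives an exact NMF of $A+\bb\e^T$, where $\e$ is the vector of all 1's and $\bb\in\range(A)$ has sum $\lambda-1$. Thus the number of factors stays equal to the rank, and we pay for a background vector added to every data point.

Approximation ratio $O(d)$ follows from the classical argument with inscribed simplices of large volume (see \cite{Lassak}). Start with a simplex $\Delta$ spanned by points of $S$. If some point of $S$ has a barycentric coordinate exceeding 2 in absolute value, exchange it for the corresponding vertex. Each exchange at least doubles the volume, so the process stops in polynomial time. At the end, the simplex on which all barycentric coordinates are at least $-2$ contains $S$. It is a translate of $(2d+3)\Delta$, so its dilation is at most $(2d+3)\lambda(S,P)$.

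We know of no earlier ratio better than $O(d)$, and of no earlier result excluding a constant ratio. Work since \cite{Vavasis} has gone in other directions. Arora, Ge, Kannan and Moitra \cite{AGKM} solve the exact problem in time $(mn)^{O(k^2)}$ and exclude time $(mn)^{o(k)}$ under the exponential time hypothesis; see also Moitra \cite{Moitra}. Shitov \cite{Shitov} and Dobbins, Holmsen and Miltzow \cite{DHM} prove that versions with a prescribed number of factors or vertices are complete for the existential theory of the reals. The approximation algorithms for nested polytopes surveyed in \cite{DHM} keep $P$ fixed and use more vertices. Polynomial-time methods that keep $k$ factors assume that the data contain the vertices of $T$, at least approximately \cite{AGKM,GV}, or fill suitable faces of $T$ \cite{GeZou}.

Our main result is that the approximability of SIMPLEX DILATION is governed by symmetry. The {\em Minkowski asymmetry} $s(C)$ of a convex body $C\subset\R^d$ is the least $s$ such that
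$$-(C-\bc)\subset s(C-\bc)$$
for some point $\bc$, called a {\em center} of $C$. It lies between 1 and $d$. It equals 1 for centrally symmetric bodies and $d$ for simplices. Throughout, we write
$$K=\hull S,\qquad s=\max(s(K),s(P)),\qquad N=m+n,$$
and QP denotes the class of problems solvable in deterministic quasi-polynomial time. We prove that, unless ${\rm NP}\subset{\rm QP}$, the best ratio attainable in polynomial time is
$$\Theta(s\log N).$$
The lower bound holds for $s=1$ and for $s=\Theta(d^\alpha)$ with any fixed rational $\alpha\in(0,1)$. So symmetric instances have a logarithmic threshold, with no assumption on where the data lie within the simplex. General instances admit no ratio $d^{1-\epsilon}$, even when an intermediate simplex is promised to exist, and for this statement ${\rm P}\ne{\rm NP}$ suffices.

Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:hard} the matching lower bound. Section~\ref{sec:cons} draws two consequences from the reduction. One concerns NMF with an arbitrary background, and the other the width of a point set.

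\section{Approximation by semidefinite programming}
\label{sec:alg}

The algorithm encloses $S$ in an ellipsoid and then replaces the ellipsoid by a suitably oriented simplex. Enclosing ellipsoids were used for near-separable NMF by Gillis and Vavasis \cite{GV}. For symmetric instances our relaxation computes the square of the factorization norm $\gamma_2$ (see \cite{TJ}), and the rounding by random signs is in the spirit of Nemirovski, Roos and Terlaky \cite{NRT}.

Centers of $K$ and $P$ can be found by linear programming \cite{BK}. Indeed, one minimizes $s$ subject to $\y-C\subset sC$ and takes $\bc=\y/(1+s)$. The inclusion is imposed point by point for $K$ and inequality by inequality for $P$. Translating $S$ and $P$ separately does not change $\lambda(S,P)$, so we move both centers to the origin. Centers are interior points, and hence we may write
$$S=\{\x_1,\ldots,\x_m\},\qquad P=\{\x:\ba_j^T\x\le1,\ j=1,\ldots,n\},$$
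with all $\ba_j\ne\bz$. Consider the following semidefinite program in a symmetric matrix $X$, a vector $\bc$ and a scalar $\eta$:
\begin{equation}
\begin{array}{lll}
\mbox{minimize} & \eta \\
\mbox{subject to} & X\succeq\x_i\x_i^T, & i=1,\ldots,m,\\
& \ba_j^TX\ba_j+\ba_j^T\bc\le\eta, & j=1,\ldots,n.
\end{array}
\label{eq:sdp}
\end{equation}
The vector $\bc$ allows for an optimal simplex that sits far from the center of $P$.

\begin{lemma}
\label{lem:relax}
The optimal value of $(\ref{eq:sdp})$ is at most $s(K)\,s(P)\,\lambda(S,P)^2$.
\end{lemma}

\begin{proof}
Suppose $S\subset T\subset\lambda P+\z$. Let $\g_0,\ldots,\g_d$ be the vertices of $T$, and put $\bu_l=\g_l-\z\in\lambda P$. The origin is interior to $T$, so the barycentric coordinates of a point $\x$ have the form $p_l(1+\bxi_l^T\x)$, where $p_l>0$, $\sum p_l=1$ and $\sum p_l\bxi_l=\bz$. Taking linear parts in $\x=\sum p_l(1+\bxi_l^T\x)\g_l$ gives
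\begin{equation}
\x=\sum_l p_l(\bxi_l^T\x)\g_l=\sum_l p_l(\bxi_l^T\x)\bu_l.
\label{eq:repr}
\end{equation}

Let $\x\in K$. Both $\x$ and $-\x/s(K)$ lie in $T$, so $-1\le\bxi_l^T\x\le s(K)$. Averaging the inequality $(1+\bxi_l^T\x)(s(K)-\bxi_l^T\x)\ge0$ with the weights $p_l$ yields
$$\sum_l p_l(\bxi_l^T\x)^2\le s(K).$$
By (\ref{eq:repr}) and the Cauchy--Schwarz inequality, the matrix $X=s(K)\sum p_l\bu_l\bu_l^T$ satisfies $(\y^T\x)^2\le\y^TX\y$ for all $\y$. This is the first group of constraints.

Similarly, $-s(P)\lambda\le\ba_j^T\bu_l\le\lambda$, and therefore
$$(\ba_j^T\bu_l)^2+(s(P)-1)\lambda\,\ba_j^T\bu_l\le s(P)\lambda^2.$$
Multiply by $s(K)p_l$ and sum over $l$. We obtain the second group of constraints with $\bc=s(K)(s(P)-1)\lambda\sum p_l\bu_l$ and $\eta=s(K)s(P)\lambda^2$.
\end{proof}

For the rounding, and again in the next section, we use the {\em Hartley matrix} of order $q$. Its entries are $\cos(2\pi ij/q)+\sin(2\pi ij/q)$ for $0\le i,j<q$. It is symmetric, its square is $qI$, its first column is $\e$, and its entries are at most $\sqrt2$ in absolute value.

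\begin{lemma}
\label{lem:round}
If $(X,\bc,\eta)$ is feasible for $(\ref{eq:sdp})$, then some simplex $T\supset S$ has dilation at most $4\sqrt{\eta\ln(4km)\ln(4kn)}$, where $k=d+1$.
\end{lemma}

\begin{proof}
The matrix $X$ is positive definite because $S$ spans $\R^d$. Also $\eta>0$, because $P$ is bounded and so $\ba_j^T\bc\ge0$ for some $j$. Write $X=RR^T$. The vectors $\y_i=R^{-1}\x_i$ and $\hat\ba_j=R^T\ba_j/\|R^T\ba_j\|$ have Euclidean norm at most 1.

Delete the first column of the Hartley matrix of order $k$, and call the resulting rows $\h_0,\ldots,\h_d\in\R^d$. Then $\sum\h_l=\bz$ and $\sum\h_l\h_l^T=kI$. Let $D$ be a diagonal matrix of independent random signs. For $\|\y\|\le1$ and $\theta>0$, Hoeffding's inequality gives $\Pr[\h_l^TD\y>\theta]\le\exp(-\theta^2/4)$. Put $\theta_1=2\sqrt{\ln(4km)}$ and $\theta_2=2\sqrt{\ln(4kn)}$. With probability at least $1/2$,
\begin{equation}
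\h_l^TD\y_i\ge-\theta_1\quad\mbox{and}\quad \h_l^TD\hat\ba_j\le\theta_2\qquad\mbox{for all }i,j,l.
\label{eq:signs}
\end{equation}

Fix such a $D$, and let $T$ have vertices $\g_l=\theta_1RD\h_l$. The identity
$$\x_i=\sum_l\frac1k\left(1+\frac{\h_l^TD\y_i}{\theta_1}\right)\g_l$$
has nonnegative weights with sum 1, so $S\subset T$. Furthermore,
$$\frac{\ba_j^T\g_l}{\theta_1\theta_2}\le\sqrt{\ba_j^TX\ba_j}\le\frac{\eta+\ba_j^TX\ba_j}{2\sqrt\eta}\le\sqrt\eta-\frac{\ba_j^T\bc}{2\sqrt\eta}.$$
Hence $T+\theta_1\theta_2\bc/(2\sqrt\eta)\subset\theta_1\theta_2\sqrt\eta\,P$.
\end{proof}

\begin{theorem}
\label{thm:alg}
SIMPLEX DILATION has a deterministic polynomial-time algorithm with approximation ratio
$$O\left(\sqrt{s(K)\,s(P)\log m\log n}\right)=O(s\log N).$$
\end{theorem}

\begin{proof}
Solve (\ref{eq:sdp}) to within a factor of 2 and apply Lemma~\ref{lem:round}. The ratio follows from Lemma~\ref{lem:relax} and $k\le\min(m,n)$. It remains to bound the running time. Below, $\ell$ is a polynomial in the input length such that $K$ and $P$ both lie between the balls of radii $2^{-\ell}$ and $2^\ell$ about the origin. In particular $\lambda(S,P)\ge2^{-2\ell}$.

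A large multiple of $I$, with $\bc=\bz$ and $\eta$ large, is strictly feasible for (\ref{eq:sdp}). An upper bound on $\eta$ bounds $\bc$, since $\bc\in\eta P$. It also bounds $X$, since some positive combination of the $\ba_j$ vanishes. By Lemma~\ref{lem:round}, the optimal value is at least $2^{-4\ell}/(\theta_1\theta_2)^2$. All these bounds have polynomially many bits, so the ellipsoid method \cite{GLS} finds the required solution in polynomial time.

The signs in (\ref{eq:signs}) can be fixed one at a time by the method of conditional expectations, applied to the exponential moments behind Hoeffding's inequality \cite{Raghavan}. The estimator starts at a value of at most $1/2$ and need only stay below 1, so polynomial precision suffices. Finally, output rational points within distance $2^{-3\ell}$ of the vertices of $2T$. Their hull contains $S$, because $2T$ contains the $2^{-\ell}$-neighborhood of $K$. Its dilation exceeds that of $2T$ by at most $2^{-2\ell}\le\lambda(S,P)$.
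\end{proof}

\section{SIMPLEX DILATION is hard to approximate}
\label{sec:hard}

From a graph we will build a symmetric polytope $Q$ with few inequalities. If the graph is 3-colorable, then $Q$ contains an orthogonal basis of long vectors, and this basis yields an intermediate simplex. If the graph is far from 3-colorable, then every vector of $Q$ is short, and a trace computation forces a large dilation. This produces the factor $\log N$. A join of several copies then produces the factor $s$.

We begin with the probabilistic fact behind the construction: a sum of many small independent terms that almost never exceeds 2 must have small variance. The first half of the proof is the classical stopping argument of L\'evy, Kahane and Hoffmann-J{\o}rgensen (see \cite{LT}).

\begin{lemma}
\label{lem:tail}
Let $B\ge1$ and $\delta=2^{-7B}$. Let $Y_1,\ldots,Y_M$ be independent symmetric random variables with $|Y_i|\le1$, and put $w_i=\E Y_i^2$ and $Y=\sum Y_i$. If $\Pr[Y>2]\le\delta$, then
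$$\sum_i w_i\le 6/B+3B\max_i w_i.$$
\end{lemma}

\begin{proof}
Fix $i$. The probability that $Y_{i+1}+\cdots+Y_j>2$ for some $j>i$ is at most $2\delta$. Indeed, conditionally on the first such $j$, the sum of all the other terms is symmetric, so $Y>2$ with conditional probability at least $1/2$.

Cut the sequence into consecutive runs, ending each run as soon as its own sum exceeds 2. A completed run has sum at most 3, and what is left at the end has sum at most 2. Thus $Y\le3J+2$, where $J$ is the number of completed runs. By independence and the previous paragraph, $\Pr[J\ge j]\le(2\delta)^j$. Since $2\delta\exp(3B)\le1/2$,
$$\E\exp(BY)\le\exp(2B)\sum_{j\ge0}(2\delta\exp(3B))^j\le2\exp(2B)\le\exp(3B).$$
On the other hand, $\E\exp(BY_i)=\E\cosh(BY_i)\ge1+B^2w_i/2$. Take logarithms and use $\ln(1+x)\ge x/(1+x)$ to obtain
$$\sum_i\frac{w_i}{2/B^2+w_i}\le3B.$$
Every denominator is at most $2/B^2+\max_i w_i$, and the lemma follows.
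\end{proof}

We use two published results. The first is from Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{FHKS}. There is a constant $\epsilon_0>0$ for which it is NP-hard to distinguish the following two kinds of 5-regular graphs: {\em good} graphs, which are 3-colorable, and {\em bad} graphs, in which every 3-coloring leaves at least a fraction $\epsilon_0$ of the edges monochromatic.

Let $G$ be a 5-regular graph on $\nu$ vertices, and let $r\ge1$. Let $U$ be the set of $r$-tuples of vertices and $V$ the set of $r$-tuples of edges, and put $q=|V|$. Write $v\sim u$ if each component of $u\in U$ is an endpoint of the corresponding component of $v\in V$. Every $u$ has $5^r$ neighbors and every $v$ has $2^r$. A {\em label} of $u$ is an element $\rho\in\{1,2,3\}^r$. A label $\sigma$ of $v$ gives two distinct colors to the endpoints of each of its $r$ edges, separately in each component. Thus $v$ has $L=6^r$ labels, which we number $1,\ldots,L$. For $v\sim u$, a label $\sigma$ of $v$ induces a label $\pi_{vu}(\sigma)$ of $u$. A labeling of $U\cup V$ {\em satisfies} the pair $v\sim u$ if the label of $v$ induces the label of $u$.

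If $G$ is bad and $r=1$, then no labeling satisfies more than a fraction $1-\epsilon_0/2$ of the pairs. The second published result, Raz's parallel repetition theorem \cite{Raz}, therefore gives a constant $c_0>0$ such that for bad $G$ and all $r$, no labeling satisfies more than a fraction $2^{-c_0r}$. From now on, $r$ and $B$ are positive integers with
\begin{equation}
2^{-c_0r}\le B^{-2}.
\label{eq:rB}
\end{equation}

If $G$ is good, take a proper coloring and permute the three colors independently in each of the $r$ components. This gives $L$ labelings that satisfy all pairs, and each label of each $v$ occurs in exactly one of them. This property of the coloring game is also exploited in \cite{FHKS}.

We now define $Q$. It lies in dimension $d_0=qL$, with one coordinate $x_{v,\sigma}$ for each $v\in V$ and each label $\sigma$. Write $\x_v\in\R^L$ for the coordinates belonging to $v$. Take $L$ columns of a Sylvester--Hadamard matrix of order less than $2L$, and let $\mathcal X$ be the list of the resulting rows and their negatives. A uniformly random $\chi\in\mathcal X$ is a symmetric random sign vector with $\E\chi\chi^T=I$. There are three kinds of linear forms:
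$$
\begin{array}{lll}
\mbox{block forms:} & \displaystyle\sum_\sigma\chi_\sigma x_{v,\sigma}, & v\in V,\ \chi\in\mathcal X;\\[3ex]
\mbox{short forms:} & \displaystyle\psi_{u,\rho,v,\chi}(\x)=\sum_{\sigma:\,\pi_{vu}(\sigma)=\rho}\chi_\sigma x_{v,\sigma}, & v\sim u,\ \chi\in\mathcal X;\\[4ex]
\mbox{long forms at $u$:} & \displaystyle\sum_\rho\psi_{u,\rho,v(\rho),\chi(\rho)}(\x), & v(\rho)\sim u,\ \chi(\rho)\in\mathcal X.
\end{array}
$$
Here $\rho$ ranges over the labels of $u$. The $3^r$ terms of a long form use disjoint sets of $2^r$ coordinates. Consequently every form has at most $L$ nonzero coefficients, each equal to $\pm1$. A {\em random long form} at $u$ is obtained by choosing all the $v(\rho)$ and $\chi(\rho)$ independently and uniformly.

Imposing every long form as a constraint would make $N$ too large. The next lemma selects a small subset that still controls the tail of a random long form.

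\begin{lemma}
\label{lem:net}
For each $u$ one can compute, in time $2^{O(B)+2^{O(r)}}$, a set $F_u$ of at most $2^{7B+O(r)}$ long forms at $u$ with the following property. If $\|\x\|_\infty\le1$ and $\phi(\x)\le1$ for all $\phi\in F_u$, then a random long form $\phi$ at $u$ has $\Pr[\phi(\x)>2]\le\delta=2^{-7B}$.
\end{lemma}

\begin{proof}
The long forms at $u$ involve only $30^r$ coordinates. In these coordinates, let $\Gamma$ be the grid of points whose entries are multiples of $1/L$ in $[-1,1]$. Then $\ln|\Gamma|=2^{O(r)}$. Call $\y\in\Gamma$ {\em heavy} if $\Pr[\phi(\y)>3/2]>\delta$, and say that $\phi$ {\em catches} $\y$ if $\phi(\y)>3/2$.

By averaging, for any nonempty set of heavy points there is a long form that catches more than a fraction $\delta$ of them. Choose such forms greedily until all heavy points are caught. This takes at most $1+\delta^{-1}\ln|\Gamma|$ forms, and these make up $F_u$. The number of grid points and the number of long forms are both $2^{2^{O(r)}}$, so exhaustive search meets the time bound.

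Suppose that $\|\x\|_\infty\le1$ and $\Pr[\phi(\x)>2]>\delta$. Rounding $\x$ to a nearest grid point $\y$ changes each long form by at most $1/2$. So $\y$ is heavy, some $\phi\in F_u$ catches it, and $\phi(\x)>1$.
\end{proof}

Let $F$ consist of all block forms, all short forms, the forms in the sets $F_u$, and the negatives of all these. Then $|F|\le\nu^r2^{7B+O(r)}$. Define
$$Q=\{\x\in\R^{d_0}:\phi(\x)\le1\mbox{ for all }\phi\in F\}.$$
For $\x\in Q$ the block forms give $\|\x_v\|^2=\E(\chi^T\x_v)^2\le1$. Thus $Q$ is a bounded symmetric polytope with the origin in its interior.

\begin{lemma}
\label{lem:Q}
If $G$ is good, then the $d_0$ coordinates can be partitioned into $L$ classes of size $q$ so that $Q$ contains every vector that is supported on one class and has entries in $[-1,1]$. If $G$ is bad, then $\|\x\|^2\le9q/B$ for all $\x\in Q$.
\end{lemma}

\begin{proof}
Suppose $G$ is good. Each of the $L$ labelings described above selects one coordinate $(v,\sigma)$ for every $v$, and these selections partition the coordinates. A block form or a short form involves at most one coordinate of a given class. The same holds for a long form at $u$, because only the term in which $\rho$ is the label given to $u$ can meet the class. This proves the first statement.

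Suppose $G$ is bad and $\x\in Q$. Fix $u$ and evaluate a random long form at $\x$. Its terms $Y_\rho$ are independent and symmetric, and $|Y_\rho|\le1$ because $F$ contains the short forms. Their variances are
$$w_{u,\rho}=\E_{v\sim u}\sum_{\sigma:\,\pi_{vu}(\sigma)=\rho}x_{v,\sigma}^2.$$
Lemmas~\ref{lem:net} and~\ref{lem:tail} give
\begin{equation}
\E_{v\sim u}\|\x_v\|^2=\sum_\rho w_{u,\rho}\le6/B+3B\max_\rho w_{u,\rho}.
\label{eq:local}
\end{equation}
Now give each $u$ a label that attains this maximum. Label each $v$ at random so that $\sigma$ has probability at least $x_{v,\sigma}^2$, which is possible since $\|\x_v\|\le1$. The expected fraction of satisfied pairs is at least $\E_u\max_\rho w_{u,\rho}$. By (\ref{eq:rB}), this quantity is therefore at most $B^{-2}$. A random neighbor of a random $u$ is uniform on $V$, so averaging (\ref{eq:local}) over $u$ yields $\|\x\|^2/q\le9/B$.
\end{proof}

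Identify each form with its vector of coefficients, and put
$$S_0=F,\qquad K_0=\hull S_0,\qquad P_0=6LQ.$$
Then $Q$ is the polar of $K_0$. The instance of INTERMEDIATE SIMPLEX is the join of $t\ge1$ copies of $(S_0,P_0)$. It lives in the affine space of tuples $(\btau,\y_1,\ldots,\y_t)$ with $\btau\in\R^t$, $\e^T\btau=1$ and $\y_i\in\R^{d_0}$. Dropping $\tau_t$ identifies this space with $\R^d$, where $d=t(d_0+1)-1$. Let $\iota_i(\y)$ be the tuple with $\tau_i=1$, $\y_i=\y$ and zeros elsewhere. Let $\|\cdot\|_C$ denote the norm with unit ball $C$. Define
\begin{equation}
S=\bigcup_{i=1}^t\iota_i(S_0),\qquad
P=\{(\btau,\y_1,\ldots,\y_t):\|\y_i\|_{P_0}\le\tau_i\mbox{ for all }i\}.
\label{eq:inst}
\end{equation}
The inequalities of $P$ are $\phi(\y_i)\le6L\tau_i$ for $\phi\in F$ and $1\le i\le t$, so $m=n=t|F|$.

This is a legal instance whether $G$ is good or bad. Since $Q$ is bounded, $P$ is bounded and the symmetric set $S_0$ spans $\R^{d_0}$, so $S$ affinely spans $\R^d$. Two vectors of $F$ have inner product at most $L$, so $S_0\subset P_0$ and $S\subset P$.

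The asymmetry of the instance satisfies
\begin{equation}
t-1\le s\le2t-1.
\label{eq:asym}
\end{equation}
To see this, note that $K$ has the same description as $P$ in (\ref{eq:inst}), with $K_0$ in place of $P_0$. The homothety with ratio $-1/(2t-1)$ about $(\e/t,\bz,\ldots,\bz)$ sends $(\tau_i,\y_i)$ to $(2-\tau_i,-\y_i)/(2t-1)$. Since $\tau_i\le2-\tau_i$ on both bodies, it maps each of them into itself, which gives the upper bound. For the lower bound, both bodies project onto a $(t-1)$-simplex, and an affine map cannot increase asymmetry.

\begin{lemma}
\label{lem:yes}
If $G$ is good, then $(\ref{eq:inst})$ is a yes-instance of INTERMEDIATE SIMPLEX.
\end{lemma}

\begin{proof}
Place the rows of the Hartley matrix of order $q$ on each class of Lemma~\ref{lem:Q}. This gives an orthogonal basis $\h_1,\ldots,\h_{d_0}$ with $\|\h_l\|^2=q$ and $\|\h_l\|_Q\le\sqrt2$. Introduce the coordinates $\omega_l=\h_l^T\y/\sqrt2$, so that
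$$\y=\frac{\sqrt2}{q}\sum_l\omega_l\h_l\qquad\mbox{and}\qquad\|\y\|_Q\le\frac2q\sum_l|\omega_l|.$$
On $K_0$ we have $|\omega_l|\le1$ for all $l$. Hence $K_0$ lies in the simplex $T_0$ defined by $\omega_l\ge-1$ for all $l$ and $\sum\omega_l\le d_0$. In these coordinates, the vertices of $T_0$ are $-\e$ and the points obtained from $-\e$ by adding $2d_0$ to one entry. Each has $\sum|\omega_l|\le3d_0$, and so has $Q$-norm at most $6d_0/q=6L$. Thus $S_0\subset T_0\subset P_0$. The hull of $\iota_1(T_0),\ldots,\iota_t(T_0)$ is a $d$-simplex between $S$ and $P$.
\end{proof}

For bad graphs we show that every one of the $t$ copies needs its own share of the dilation. The computation is a form of trace duality \cite{TJ}.

\begin{lemma}
\label{lem:no}
Let $G$ be bad, and let $T\supset S$ be a simplex with vertices $\g_l=(\btau^l,\y_1^l,\ldots,\y_t^l)$. Suppose that for some index $i$, vector $\z_i$ and scalar $\theta_i$,
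\begin{equation}
\|\y_i^l-\z_i\|_{P_0}\le\tau_i^l+\theta_i\qquad\mbox{for all }l.
\label{eq:share}
\end{equation}
Then $\theta_i\ge B/54-1$. Consequently $\lambda(S,P)\ge1+t(B/54-1)$.
\end{lemma}

\begin{proof}
The barycentric coordinates of $\iota_i(\y)$ with respect to $T$ are affine functions of $\y$, say $p_l+\bxi_l^T\y$. They sum to 1, so $\sum p_l=1$ and $\sum\bxi_l=\bz$. They are nonnegative on the symmetric body $K_0$, so $\|\bxi_l\|_Q\le p_l$. Consider the identity
$$\iota_i(\y)=\sum_l(p_l+\bxi_l^T\y)\g_l.$$
Its $\tau_i$ component at $\y=\bz$ gives $\sum p_l\tau_i^l=1$. The linear part of its $\y_i$ component gives
$$I=\sum_l\y_i^l\bxi_l^T=\sum_l(\y_i^l-\z_i)\bxi_l^T.$$
By Lemma~\ref{lem:Q}, a vector of $Q$ and a vector of $P_0$ have inner product at most $6L\cdot9q/B=54d_0/B$. Taking traces and using (\ref{eq:share}), we get
$$d_0=\sum_l\bxi_l^T(\y_i^l-\z_i)\le\frac{54d_0}{B}\sum_l p_l(\tau_i^l+\theta_i)=\frac{54d_0}{B}(1+\theta_i).$$
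This is the first claim.

Within the affine space $\e^T\btau=1$, a homothetic copy of $P$ with ratio $\lambda$ has the form $\lambda P+\z$, where $\z=(-\theta_1,\ldots,-\theta_t,\z_1,\ldots,\z_t)$ and $\sum\theta_i=\lambda-1$. If this copy contains $T$, then (\ref{eq:share}) holds for every $i$. Summing the first claim over $i$ proves the second.
\end{proof}

We can now state the lower bound that matches Theorem~\ref{thm:alg}.

\begin{theorem}
\label{thm:hard}
Consider the task of distinguishing yes-instances of INTERMEDIATE SIMPLEX from instances with $\lambda(S,P)\ge1+\gamma$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, unless ${\rm NP}\subset{\rm QP}$, the task has no polynomial-time algorithm for $\gamma=c\,s\log N$. For every fixed rational $\alpha\in[0,1)$, this remains true on instances with $s=\Theta(d^\alpha)$ and $N\le d^{O(1)}$. For $\alpha=0$, both $S$ and $P$ may be taken symmetric about the origin.
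\item[(b)] For every fixed $\epsilon\in(0,1)$, the task is NP-hard for $\gamma=d^{1-\epsilon}$.
\item[(c)] For every constant $\gamma>0$, the task is NP-hard on instances that are symmetric about the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, when $B\ge108$ the construction sends good graphs to yes-instances and bad graphs to instances with $\lambda(S,P)\ge1+tB/108$. It remains to choose the parameters. We may assume that $\nu$ is large.

For (a), take $r=\Theta(\log\log\nu)$ with $2^{-c_0r}\le(\log_2\nu)^{-4}$. Then $d_0=(15\nu)^r$. Take $t=\lceil d_0^{\alpha/(1-\alpha)}\rceil$ and $B=\lceil\log_2d\rceil$. Since $B=O(\log\nu\log\log\nu)$, we have $B\le(\log_2\nu)^2$, and (\ref{eq:rB}) holds. By (\ref{eq:asym}), $s=\Theta(t)=\Theta(d^\alpha)$. For $\alpha=0$ we have $t=1$, and the instance is $(S_0,P_0)$. Next,
$$N=2t|F|\le t\,\nu^r2^{7B+O(r)}\le d^{O(1)},$$
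with an absolute exponent. So $B=\Omega(\log N)$, and $t\ge s/2$ gives $tB/108\ge c\,s\log N$. By Lemma~\ref{lem:net}, the instance is built in time $2^{(\log\nu)^{O(1)}}$. A polynomial-time algorithm for the task would therefore distinguish good from bad graphs in quasi-polynomial time.

For (b), take $B=216$ and a constant $r$ satisfying (\ref{eq:rB}). Then $d_0$ and $|F|$ are polynomial in $\nu$, and $F$ is computed in polynomial time. Take $t=(|F|(d_0+1))^{\lceil1/\epsilon\rceil}$, which is also polynomial in $\nu$. With $k=d+1=t(d_0+1)$ we have $k^\epsilon\ge|F|(d_0+1)$, and so
\begin{equation}
k^{1-\epsilon}\le t/|F|.
\label{eq:tbig}
\end{equation}
In particular $tB/108\ge d^{1-\epsilon}$.

For (c), take $t=1$, a constant $B\ge108\max(1,\gamma)$, and a constant $r$ satisfying (\ref{eq:rB}).
\end{proof}

An algorithm with approximation ratio $\gamma$ would perform the task, so these are lower bounds for SIMPLEX DILATION. The integers that occur in (b) and (c) are bounded by constants, and hence the NP-hardness is strong.

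The theorem is about simplices and makes no claim about approximating nonnegative rank. In fact, $L$ times the standard cross-polytope lies between $S_0$ and $P_0$, so the instances (\ref{eq:inst}) always have an intermediate polytope with at most $2d$ vertices.

\section{Backgrounds and widths}
\label{sec:cons}

Let $A$ be a nonnegative matrix of rank $k$ whose columns have sum 1. The exchange argument of Section~\ref{sec:intro} finds a matrix $W$, made of $k$ columns of $A$, such that $A=WC$ with all entries of $C$ at least $-2$. Then
$$A+\bb\e^T=W(C+2\e\e^T),\qquad\bb=2W\e,$$
is an exact NMF. So a nonnegative background of total mass $2k$ always makes the problem easy. The exponent of $k$ cannot be lowered, even if the background may be chosen outside $\range(A)$.

\begin{theorem}
Fix $\epsilon\in(0,1)$. For nonnegative rational matrices $A$ of rank $k$ with column sums 1, it is NP-hard to distinguish the following two cases:
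\begin{enumerate}
\item[(i)] $A$ has an exact NMF;
\item[(ii)] there is no $\bb\ge\bz$ with $\e^T\bb\le k^{1-\epsilon}$ for which $A+\bb\e^T$ has an exact NMF.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the instance from Theorem~\ref{thm:hard}(b). Define a linear map $M$ on $\R^k$, with output coordinates indexed by $1\le i\le t$ and $\phi\in F$, by
$$M(\btau,\y_1,\ldots,\y_t)_{i,\phi}=\frac1{|F|}\left(\tau_i-\frac{\phi(\y_i)}{6L}\right).$$
Because $F$ is symmetric and spans $\R^{d_0}$, the map is injective, and the entries of an image sum to $\e^T\btau$. Let $A$ have the columns $M\x$ for $\x\in S$. This matrix is nonnegative, has column sums 1, and has rank $k$. If $G$ is good, then the images of the vertices of the simplex in Lemma~\ref{lem:yes}, together with the barycentric coordinates of the points of $S$, form an exact NMF.

Suppose that $G$ is bad and that some $\bb$ violates (ii). The matrix $I+\bb\e^T$ is nonsingular, so $A+\bb\e^T=(I+\bb\e^T)A$ has rank $k$. Let $WH$ be an exact NMF of it. The $k$ columns of $W$ are a basis of its range, and we scale them to have sum $1+\e^T\bb$. They then have the form
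$$(I+\bb\e^T)M\g_l=M\g_l+\bb,$$
where the $\g_l=(\btau^l,\y_1^l,\ldots,\y_t^l)$ are linearly independent and $\e^T\btau^l=1$. By injectivity, $H$ expresses each point of $S$ as a nonnegative combination of the $\g_l$. Summing the $\btau$ coordinates shows that these combinations are convex. So the $\g_l$ are the vertices of a simplex that contains $S$.

By (\ref{eq:tbig}), there is an $i$ with $\sum_\phi b_{i,\phi}\le1/|F|$. For this $i$, nonnegativity of $W$ gives $\|\y_i^l\|_{P_0}\le\tau_i^l+1$ for all $l$. Lemma~\ref{lem:no} with $\z_i=\bz$ and $\theta_i=1$ now yields $1\ge216/54-1=3$, a contradiction.
\end{proof}

The polytope $Q$ also bears on two older problems. Nemirovski, Roos and Terlaky \cite{NRT} maximize a quadratic form over an intersection of $N$ concentric ellipsoids or slabs to within a factor $O(\log N)$. Their method approximates the {\em width} of $N$ points, the least distance between two parallel hyperplanes enclosing them, to within $O(\sqrt{\log N})$. The strongest earlier lower bound known to us is that of Varadarajan, Venkatesh, Ye and Zhang \cite{VVYZ}. Assuming ${\rm NP}\not\subset{\rm QP}$, they exclude ratio $(\log N)^\beta$ for the width, for some small $\beta>0$. Under the same assumption, both upper bounds are optimal.

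\begin{theorem}
There is a constant $c>0$ such that, unless ${\rm NP}\subset{\rm QP}$, no polynomial-time algorithm approximates the maximum of $\|\x\|^2$ over an origin-symmetric polytope with $N$ inequalities within $c\log N$, or the width of a set of $N$ points within $c\sqrt{\log N}$.
\end{theorem}

\begin{proof}
Use the parameters of Theorem~\ref{thm:hard}(a) with $\alpha=0$, so that $B=\Omega(\log|F|)$. By Lemma~\ref{lem:Q}, the maximum of $\|\x\|^2$ over $Q$ is at least $q$ if $G$ is good and at most $9q/B$ if $G$ is bad. This proves the first statement. The set $S_0$ is symmetric and $Q$ is the polar of its hull, so the width of $S_0$ is $2/\max_{\x\in Q}\|\x\|$. This proves the second.
\end{proof}

\end{document}
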